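# Sign-change invariant $\mathbf{Q_0}$-matrices and row sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Cottle and Verma proved that a real square matrix $M$ is row sufficient if and only if $SMS$ is a semimonotone $\mathbf{Q_0}$-matrix for every signature matrix $S$. We remove semimonotonicity from this theorem and determine the class $\mathbf{Q_0^s}$ of all real matrices $M$ such that every $SMS$ belongs to $\mathbf{Q_0}$. A matrix is in this class exactly when, for each $S$ and $i$, one of the equations $y_i=0$ and $(M^{\mathrm T}y)_i=0$ implies the other on the cone $\{y: Sy\ge0,\ SM^{\mathrm T}y\le0\}$. Equivalently, each $SMS$ yields a solvable linear complementarity problem for $n$ explicit right-hand sides, where $n$ is the order of $M$. We deduce that $M$ is row sufficient if and only if it belongs to $\mathbf{Q_0^s}$ and none of its principal pivotal transforms has a negative diagonal entry. This eliminates the completeness hypothesis from another theorem of the same authors, although $\mathbf{Q_0^s}$ is not a complete class. We also characterize row sufficiency by the membership in $\mathbf{Q_0^s}$ of one matrix of order $3n$, and show that recognizing rational $\mathbf{Q_0^s}$-matrices is co-NP-complete.

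*AMS classification:* 90C33, 15A39, 52B45

*Keywords:* Linear complementarity problem; Row sufficiency; $\mathbf{Q_0}$-matrices; Sign-change invariance; Polarity

## 1. Introduction

A matrix belongs to $\mathbf{Q_0}$ when every feasible linear complementarity problem (LCP) formed with it has a solution. The class $\mathbf{RSU}$ of row sufficient matrices, introduced in [6], lies in $\mathbf{Q_0}$. Criteria for sufficiency appear in [4,16] and, recently, in [8]. Adler, Cottle and Verma [1] showed how $\mathbf{RSU}$ can be recovered from larger classes by imposing invariance under sign changes ($\mathbf s$), passage to principal submatrices ($\mathbf c$), and principal pivoting ($\mathbf f$). Their results are

$$\mathbf{RSU}=\mathbf{L^{cf}}=(\mathbf{E_0}\cap\mathbf{Q_0})^{\mathbf s}=(\mathbf{Q_0^+})^{\mathbf{csf}}; \tag{1}$$

see [1, Theorems 4.5, 4.7, 4.8 and Corollary 4.5]. Here $\mathbf L$ is Eaves's class, $\mathbf{E_0}$ consists of the semimonotone matrices, and $\mathbf{Q_0^+}$ consists of the $\mathbf{Q_0}$-matrices with nonnegative diagonal.

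Since $\mathbf{E_0^s}=\mathbf{P_0}$, the middle characterization describes the part of $\mathbf{Q_0^s}$ that lies in $\mathbf{P_0}$. Its proof uses the description of $\mathbf{P_0}\cap\mathbf{Q_0}$ due to Aganagić and Cottle [2]. The recent proof of Stone's conjecture by Miri and Effati [12] gives $\mathbf{E_0^f}\cap\mathbf{Q_0}=\mathbf{P_0}\cap\mathbf{Q_0}$, which again concerns matrices with nonnegative principal minors. For general $\mathbf{Q_0}$-matrices, Doverspike and Lemke [7] found a necessary labelling condition on the faces of the feasible cone; it is sufficient under further restrictions and nondegeneracy assumptions. Fredricksen, Watson and Murty [9] treated orders less than four. We know of no earlier description of $\mathbf{Q_0^s}$ as a whole.

Our main result, Theorem 4.1, supplies one for real matrices of every order, with no sign or nondegeneracy assumption. Row sufficiency says that, in each of certain pairs of faces of certain cones, one face is the entire cone. We prove that $M\in\mathbf{Q_0^s}$ exactly when one face of each pair contains the other. The difficult direction is the existence of solutions. We obtain it from polarity of cones, by writing a signed count of the complementary cones and their faces as a sum of nonnegative terms.

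It follows that $\mathbf{RSU}=(\mathbf{Q_0^+})^{\mathbf{sf}}$, which strengthens the last two characterizations in (1) simultaneously. Examples show that none of the symbols $+$, $\mathbf s$, $\mathbf f$ can be omitted. We also give a characterization of $\mathbf{RSU}$ that involves $\mathbf{Q_0^s}$ alone.

## 2. Notation and terminology

Throughout, $M\in\mathbb R^{n\times n}$ and $N=\{1,\dots,n\}$. The unit vectors are $e_1,\dots,e_n$. The LCP $(q,M)$ asks for $z$ such that

$$z\ge0,\qquad w=q+Mz\ge0,\qquad z^{\mathrm T}w=0 .$$

A vector $z$ satisfying the two inequalities is *feasible*. Our general reference is [5].

We write $[X]$ for the indicator function of a set $X$, and also for the truth value, $1$ or $0$, of a statement $X$. The dual of a cone $K$ is $K^*=\{y: y^{\mathrm T}x\ge0\text{ for all }x\in K\}$.

### 2.1. Principal transformations and complementary cones

If $M_{\alpha\alpha}$ is nonsingular, the *principal pivotal transform* $\wp_\alpha(M)$ is the matrix obtained from $w=Mz$ by exchanging the roles of $z_\alpha$ and $w_\alpha$. We allow $\alpha=\emptyset$, with $\det M_{\emptyset\emptyset}=1$ and $\wp_\emptyset(M)=M$. Schur's formula gives

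$$(\wp_\alpha(M))_{ii}=\frac{\det M_{\alpha\cup\{i\},\alpha\cup\{i\}}}{\det M_{\alpha\alpha}}\qquad(i\notin\alpha). \tag{2}$$

Put $a_j=e_j$ and $b_j=-Me_j$. For disjoint sets $\alpha,\beta\subseteq N$, let $K(\alpha,\beta)$ be the cone generated by the $b_j$ with $j\in\alpha$ and the $a_j$ with $j\in\beta$. In particular, $K(\emptyset,\emptyset)=\{0\}$. The problem $(q,M)$ is solvable if and only if $q$ lies in one of these cones. It is feasible if and only if $q$ lies in the cone generated by all the $a_j$ and $b_j$.

### 2.2. Classes of matrices

For $y\in\mathbb R^n$ we write

$$\hat y=-M^{\mathrm T}y,\qquad\text{so that}\qquad y_j=a_j^{\mathrm T}y,\quad \hat y_j=b_j^{\mathrm T}y .$$

We call $y$ *reversed* if $y_j\hat y_j\ge0$ for all $j$. A reversed vector is *strict at $i$* if $y_i\hat y_i>0$.

A *signature matrix* is a matrix $S=\operatorname{diag}(s_1,\dots,s_n)$ with each $s_j=\pm1$. The reversed vectors form the union of the pointed polyhedral cones

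$$R(S)=\{y: Sy\ge0,\ S\hat y\ge0\}.$$

Each index $i$ determines two faces of $R(S)$:

$$Y_i(S)=\{y\in R(S): y_i=0\},\qquad \hat Y_i(S)=\{y\in R(S):\hat y_i=0\}.$$

We use the following classes.

- $M\in\mathbf{P_0}$ if it has no negative principal minor.
- $M\in\mathbf{E_0}$ if each nonzero $z\ge0$ has an index $i$ with $z_i>0$ and $(Mz)_i\ge0$.
- $M\in\mathbf{Q_0}$ if $(q,M)$ is solvable whenever it is feasible.
- $M\in\mathbf{Q_0^+}$ if $M\in\mathbf{Q_0}$ and its diagonal is nonnegative.
- $M\in\mathbf{RSU}$ if no reversed vector is strict at any index.
- $M\in\mathbf{SU}$ if both $M$ and $M^{\mathrm T}$ belong to $\mathbf{RSU}$.

To these we add one more.

**Definition.** The matrix $M$ is *row nested* if, for every signature matrix $S$ and every $i\in N$,

$$Y_i(S)\subseteq\hat Y_i(S)\qquad\text{or}\qquad\hat Y_i(S)\subseteq Y_i(S).$$

The class of row nested matrices is denoted $\mathbf{RN}$.

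### 2.3. Structural properties

We adopt the superscripts of [1]. For a matrix class $\mathbf X$:

- $M\in\mathbf{X^s}$ if $SMS\in\mathbf X$ for all signature matrices $S$;
- $M\in\mathbf{X^c}$ if all principal submatrices of $M$ are in $\mathbf X$;
- $M\in\mathbf{X^f}$ if all principal pivotal transforms of $M$ are in $\mathbf X$;
- $M\in\mathbf{X^r}$ if $M$ and $M^{\mathrm T}$ are in $\mathbf X$.

Superscripts are applied from left to right. A class that is unchanged by $\mathbf s$, $\mathbf c$ or $\mathbf f$ is called *sign-change invariant*, *complete* or *full*, respectively. The class $\mathbf{RSU}$ has all three properties [1, Remark 2.1].

## 3. Preliminary results on row nested matrices

**Proposition 3.1.**

(i) *$M\in\mathbf{RSU}$ if and only if, for all $S$ and $i$, one of $Y_i(S)$ and $\hat Y_i(S)$ equals $R(S)$. In particular, $\mathbf{RSU}\subseteq\mathbf{RN}$.*

(ii) *The class $\mathbf{RN}$ is sign-change invariant.*

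**Proof.** (i) If one of the two faces is $R(S)$, no vector of $R(S)$ is strict at $i$. Otherwise, take $u\in R(S)\setminus Y_i(S)$ and $v\in R(S)\setminus\hat Y_i(S)$. Then $u+v$ is strict at $i$.

(ii) For a signature matrix $T$ we have $-(TMT)^{\mathrm T}(Ty)=T\hat y$. Thus $y\mapsto Ty$ carries the cone $R(S)$ of $M$ onto the cone $R(TS)$ of $TMT$, and it preserves the two faces belonging to each index. $\square$

The next lemma shows that nestedness restricts the extreme rays of $R(S)$. Its first assertion is a dual relative of the face labelling in [7]. The proof uses generic linear combinations, in the spirit of algebraic treatments of Rado's transversal theorem [14].

**Lemma 3.2.** *Let $M\in\mathbf{RN}$, and let $r$ generate an extreme ray of $R(S)$. Then $r$ is strict at no more than one index. If $r$ is strict at $i$, there is a set $\alpha\subseteq N\setminus\{i\}$ such that*

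$$\det M_{\alpha\alpha}\cdot\det M_{\alpha\cup\{i\},\alpha\cup\{i\}}<0 .$$

**Proof.** Partition $N$ into sets $\delta,\gamma,\zeta$ according to whether none, one or both of the numbers $r_j,\hat r_j$ vanish. Thus $\delta$ is the set of indices at which $r$ is strict. For $j\in\gamma$, let $c_j$ be the member of $\{a_j,b_j\}$ that is orthogonal to $r$. Because $r$ is extreme,

$$\text{the vectors } c_j\ (j\in\gamma)\text{ and }a_j,b_j\ (j\in\zeta)\text{ span the hyperplane } r^\perp. \tag{3}$$

For $\lambda\in\mathbb R^\zeta$ define

$$c_j(\lambda)=c_j\quad(j\in\gamma),\qquad c_j(\lambda)=a_j-\lambda_jb_j\quad(j\in\zeta).$$

Let $V(\lambda)$ be the orthogonal complement of this family, and let $\rho\le n-1$ be the largest rank of the family as $\lambda$ varies. The set $\Lambda$ of positive vectors $\lambda$ for which the rank is $\rho$ is open. It is nonempty because a nonzero polynomial cannot vanish on the whole positive orthant.

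We claim that $\rho=n-1$. Suppose instead that $n-\rho\ge2$. Choose $\lambda\in\Lambda$ and $v\in V(\lambda)$ so that

$$\kappa=\{j\in\zeta:\hat v_j\neq0\}$$

has the largest possible cardinality. A vector $y\in V(\lambda)$ satisfies $y_j=\lambda_j\hat y_j$ for $j\in\zeta$. If also $\hat y_\zeta=0$, then $y$ is a multiple of $r$ by (3). Since $\dim V(\lambda)\ge2$, it follows that $\kappa\ne\emptyset$. Put

$$W=\{y: c_j(\lambda)^{\mathrm T}y=0\text{ for all }j\in(\gamma\cup\zeta)\setminus\kappa\}.$$

This subspace contains $r$ and $v$.

*Step 1: $\dim W\ge|\kappa|+2$.* Let $j\in\kappa$, and suppose that $c_j(\lambda)$ lies in the span of the other members of the family. Those members then span a $\rho$-dimensional space orthogonal to $v$. The inner product of $a_j-(\lambda_j+1)b_j$ with $v$ is $-\hat v_j\neq0$. Increasing $\lambda_j$ by one would therefore produce rank $\rho+1$, which is impossible. So no member indexed by $\kappa$ occurs in a linear dependence, and deleting these members lowers the rank by $|\kappa|$. Hence $\dim W=n-\rho+|\kappa|\ge|\kappa|+2$.

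*Step 2: $y_k=\hat y_k=0$ for all $y\in W$ and $k\in\zeta\setminus\kappa$.* Let $y\in W$ be close to $v$, so that $\hat y_j\ne0$ for $j\in\kappa$. Set $\lambda'_j=y_j/\hat y_j$ for $j\in\kappa$, and $\lambda'_j=\lambda_j$ for $j\in\zeta\setminus\kappa$. Then $\lambda'$ is close to $\lambda$, so $\lambda'\in\Lambda$. Moreover, $y\in V(\lambda')$. The maximality of $|\kappa|$ forces $\hat y_k=0$ for $k\in\zeta\setminus\kappa$. These linear equations hold on a neighborhood of $v$ in $W$, hence on all of $W$. Finally, $y_k=\lambda_k\hat y_k=0$.

*Step 3: nestedness fails.* Define a signature matrix $T$ by $t_j=\operatorname{sgn}\hat v_j$ for $j\in\kappa$, and $t_j=s_j$ otherwise. Consider the cone

$$G=\{y\in W: t_jy_j\ge0,\ t_j\hat y_j\ge0\text{ for all }j\in\kappa\}.$$

The vector $v$ satisfies all these inequalities strictly, so $G$ has nonempty interior in $W$. By Step 2 and (3), the lineality space of $G$ is the line spanned by $r$. Consequently $G$ has at least $\dim W-1\ge|\kappa|+1$ facets.

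Each facet is cut out by one of the defining inequalities. For some $j\in\kappa$, the equations $y_j=0$ and $\hat y_j=0$ must therefore define distinct facets. Neither facet contains the other, so there are $u,x\in G$ with

$$u_j=0\ne\hat u_j,\qquad x_j\neq0=\hat x_j .$$

For small $\varepsilon>0$, both $r+\varepsilon u$ and $r+\varepsilon x$ lie in $R(T)$. Indeed:

- the nonzero coordinates of $r$ and $\hat r$ keep their signs;
- their zero coordinates with index outside $\kappa$ remain zero, by the definition of $W$ and Step 2;
- the coordinates with index in $\kappa$ have the signs prescribed by $G$.

Since $r_j=\hat r_j=0$, these two vectors show that neither of $Y_j(T)$ and $\hat Y_j(T)$ contains the other. This contradiction proves that $\rho=n-1$.

The family has $n-|\delta|$ members, so $|\delta|\le1$. This is the first assertion.

Now let $\delta=\{i\}$ and $\lambda\in\Lambda$. The vectors $c_j(\lambda)$, $j\ne i$, form a basis of $r^\perp$, and together with $a_i$ they form a basis of $\mathbb R^n$. Expand the determinant of this basis multilinearly. Some term is nonzero, so there is a set $\alpha\subseteq N\setminus\{i\}$ for which the vectors

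$$d_j=b_j\quad(j\in\alpha),\qquad d_j=a_j\quad(j\notin\alpha\cup\{i\})$$

form a basis of $r^\perp$. Hence, for some $\mu\neq0$,

$$\det(d_1,\dots,d_{i-1},p,d_{i+1},\dots,d_n)=\mu\,r^{\mathrm T}p\qquad\text{for all }p\in\mathbb R^n.$$

Substituting $p=a_i$ and $p=b_i$ gives

$$(-1)^{|\alpha|}\det M_{\alpha\alpha}=\mu r_i,\qquad(-1)^{|\alpha|+1}\det M_{\alpha\cup\{i\},\alpha\cup\{i\}}=\mu\hat r_i .$$

The product of the two minors is $-\mu^2r_i\hat r_i<0$. $\square$

We shall also need the known fact that polarity respects linear relations among indicator functions; see Lawrence [11] and Barvinok [3, Chapter IV]. We recall the argument.

**Lemma 3.3.** *If $K_1,\dots,K_m$ are polyhedral cones and $\sum_k\mu_k[K_k]=0$ for real numbers $\mu_k$, then $\sum_k\mu_k[K_k^*]=0$.*

**Proof.** There is a linear functional $\chi$, the Euler characteristic, on the span of the indicator functions of closed convex sets that equals $1$ on each nonempty such set [3, Chapter I]. Fix $q$ and let $H=\{y:q^{\mathrm T}y\le-1\}$. A cone $K$ meets $H$ exactly when $q\notin K^*$. Thus $[K^*](q)=\chi([K])-\chi([K][H])$, and the right-hand side is linear in $[K]$. $\square$

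We apply this to the function

$$g=\sum_{\alpha\cap\beta=\emptyset}(-1)^{n-|\alpha|-|\beta|}\,[K(\alpha,\beta)] .$$

If $g(q)\ne0$, then $q$ lies in some $K(\alpha,\beta)$, and so $(q,M)$ is solvable. If $q$ lies in no $K(\alpha,\beta)$ of dimension less than $n$, then $g(q)$ is the number of solutions.

For $\eta\subseteq N$, let $S_\eta$ be the signature matrix whose negative entries are indexed by $\eta$. Let $E(\eta)$ contain one generator of each extreme ray of $R(S_\eta)$.

**Definition.** The set $\eta$ is *active for $q$* if both of the following hold:

(i) $q^{\mathrm T}r\ge0$ for every $r\in E(\eta)$ that is strict at no index in $\eta$;

(ii) for each $i\in\eta$, some $r\in E(\eta)$ is strict at $i$ and satisfies $q^{\mathrm T}r<0$.

**Theorem 3.4.** *If $M\in\mathbf{RN}$, then, for every $q\in\mathbb R^n$, the value $g(q)$ is the number of sets $\eta\subseteq N$ that are active for $q$.*

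**Proof.** The cone $K(\alpha,\beta)^*$ is defined by $\hat y_\alpha\ge0$ and $y_\beta\ge0$. Therefore

$$\sum_{\alpha\cap\beta=\emptyset}(-1)^{n-|\alpha|-|\beta|}\,[K(\alpha,\beta)^*](y)=\prod_{j\in N}\big([y_j\ge0]+[\hat y_j\ge0]-1\big). \tag{4}$$

The $j$th factor is $1$ if $y_j$ and $\hat y_j$ are both nonnegative, is $-1$ if both are negative, and is $0$ otherwise. So the function in (4) equals $\sum_{\eta}(-1)^{|\eta|}[H_\eta]$, where

$$H_\eta=\{y\in R(S_\eta): y\text{ is strict at every }i\in\eta\}.$$

Fix $\eta$. Since $M$ is row nested, the vectors of $R(S_\eta)$ that are not strict at $i$ form a single face, namely the larger of $Y_i(S_\eta)$ and $\hat Y_i(S_\eta)$. For $\theta\subseteq\eta$, the set

$$F(\eta,\theta)=\{y\in R(S_\eta): y\text{ is strict at no index in }\eta\setminus\theta\}$$

is an intersection of such faces, and hence is itself a face. Inclusion–exclusion gives

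$$(-1)^{|\eta|}[H_\eta]=\sum_{\theta\subseteq\eta}(-1)^{|\theta|}[F(\eta,\theta)].$$

Substitution turns (4) into a linear relation among indicator functions of polyhedral cones. By Lemma 3.3 and the identity $K^{**}=K$,

$$g(q)=\sum_{\eta\subseteq N}\ \sum_{\theta\subseteq\eta}(-1)^{|\theta|}\,[F(\eta,\theta)^*](q). \tag{5}$$

It remains to evaluate the inner sum. For $i\in\eta$, let $E_i$ consist of the members of $E(\eta)$ that are strict at $i$. Let $E_0$ consist of the remaining members. By Lemma 3.2, these sets are pairwise disjoint. A face of a pointed polyhedral cone is generated by the extreme rays that it contains, so $F(\eta,\theta)$ is generated by $E_0\cup\bigcup_{i\in\theta}E_i$.

For $k\in\{0\}\cup\eta$, put $p_k=[q^{\mathrm T}r\ge0\text{ for all }r\in E_k]$. The inner sum in (5) is then

$$\sum_{\theta\subseteq\eta}(-1)^{|\theta|}\,p_0\prod_{i\in\theta}p_i=p_0\prod_{i\in\eta}(1-p_i).$$

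This is $1$ if $\eta$ is active for $q$, and $0$ otherwise. $\square$

**Corollary 3.5.** $\mathbf{RN}\subseteq\mathbf{Q_0^s}$.

**Proof.** Let $M\in\mathbf{RN}$. The empty set is active for $q$ exactly when $q\in R(I)^*$. Now $R(I)^*$ is the cone generated by all the $a_j$ and $b_j$. Hence, if $(q,M)$ is feasible, Theorem 3.4 gives $g(q)\ge1$, and the problem is solvable. Thus $\mathbf{RN}\subseteq\mathbf{Q_0}$, and Proposition 3.1(ii) completes the proof. $\square$

## 4. New characterizations of $\mathbf{Q_0^s}$ and $\mathbf{RSU}$

### 4.1. First characterization: $\mathbf{Q_0^s}=\mathbf{RN}$

**Theorem 4.1.** *For every $M\in\mathbb R^{n\times n}$, the following are equivalent.*

(a) *$SMS\in\mathbf{Q_0}$ for every signature matrix $S$.*

(b) *For every matrix $A=SMS$ with $S$ a signature matrix, and every $i\in N$, the problem $(e_i-Ae_i,\,A)$ is solvable.*

(c) *For every such $A$ and $i$, the problem $(e_i-Ae_i,\,A)$ has a feasible vector with $z_iw_i=0$.*

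(d) *$M$ is row nested.*

**Proof.** The vector $z=e_i$ is feasible for $(e_i-Ae_i,A)$, so (a) implies (b). Clearly (b) implies (c). By Corollary 3.5, (d) implies (a).

To prove that (c) implies (d), suppose that $M\notin\mathbf{RN}$. Then there are $S$, $i$ and $u,v\in R(S)$ with

$$u_i=0,\quad s_i\hat u_i>0,\qquad \hat v_i=0,\quad s_iv_i>0 .$$

Let $T$ be obtained from $S$ by changing the $i$th sign, and let $A=TMT$. Take any feasible vector $z$ of $(e_i-Ae_i,A)$, with corresponding $w$. Then $T(w-e_i)=MT(z-e_i)$. Taking the inner product with $y\in R(S)$ gives

$$s_i\big((w_i-1)y_i+(z_i-1)\hat y_i\big)=\sum_{j\ne i}s_j(w_jy_j+z_j\hat y_j)\ge0 .$$

The choice $y=u$ yields $z_i\ge1$, and the choice $y=v$ yields $w_i\ge1$. Thus (c) fails. $\square$

Condition (c) imposes just one complementarity constraint at a time. For given $S$ and $i$, it can be checked with two linear programs.

The theorem becomes particularly concrete for matrices in general position. Related dichotomies are known for $N$-matrices [10] and almost $N$-matrices [13].

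**Corollary 4.2.** *Suppose that every square submatrix of $M$ is nonsingular. Then $M\in\mathbf{Q_0^s}$ if and only if each matrix $A=SMS$, with $S$ a signature matrix, satisfies one of the following:*

(i) *$Az>0$ for some $z\ge0$;*

(ii) *some principal pivotal transform of $A$ has only negative entries.*

**Proof.** By Theorem 4.1 and the proof of Proposition 3.1(ii), it suffices to take $S=I$ and show that all the pairs $Y_j(I),\hat Y_j(I)$ are nested if and only if (i) or (ii) holds. By Ville's theorem of the alternative, (i) is equivalent to $R(I)=\{0\}$, in which case nestedness is trivial. So assume $R(I)\neq\{0\}$.

Any $n$ of the $2n$ vectors $a_j,b_j$ are independent. The constraints that are tight on an extreme ray of $R(I)$ are therefore independent, and $R(I)$ has nonempty interior. Being pointed, it has at least $n$ facets.

If the pairs are nested, each index supplies at most one facet. Hence $R(I)=\{y:D^{\mathrm T}y\ge0\}$, where the $j$th column of $D$ is one of $a_j,b_j$. Let $D'$ have the other one as its $j$th column. Farkas's lemma gives $D^{-1}D'\ge0$, and Cramer's rule shows that no entry of this matrix vanishes. Since $-D^{-1}D'$ is a principal pivotal transform of $M$, (ii) holds.

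Conversely, (ii) gives such matrices $D,D'$ with $D^{-1}D'>0$. Then $D'^{\mathrm T}y>0$ for every nonzero $y\in R(I)$. One face in each pair is therefore $\{0\}$. $\square$

Unlike $\mathbf{RSU}$, the class $\mathbf{Q_0^s}$ is not inherited by principal submatrices.

**Example 4.3.** Let

$$M=\begin{bmatrix}-1&0&0&0\\1&0&0&1\\-1&0&0&-1\\0&-1&1&0\end{bmatrix},\qquad\text{so that}\qquad \hat y=(y_1-y_2+y_3,\ y_4,\ -y_4,\ y_3-y_2).$$

Since $y_2\hat y_2+y_3\hat y_3+y_4\hat y_4=0$, no reversed vector is strict at $2$, $3$ or $4$. As in Proposition 3.1(i), the faces for these indices are nested.

For the first index, note that $\hat y_1=y_1+\hat y_4$. On $R(S)$ this gives

$$s_1\hat y_1\ge s_1y_1\ge0\quad\text{if }s_1=s_4,\qquad s_1y_1\ge s_1\hat y_1\ge0\quad\text{if }s_1=-s_4 .$$

So these faces are nested as well, and $M\in\mathbf{Q_0^s}$.

Now take the leading $3\times3$ submatrix and $q=(2,-1,1)$. Every feasible vector has $z_1=w_1=1$, and $z=(1,0,0)$ is feasible. Hence this submatrix is not in $\mathbf{Q_0}$.

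### 4.2. Second characterization: $\mathbf{RSU}=(\mathbf{Q_0^+})^{\mathbf{sf}}$

**Theorem 4.4.** *For every $M\in\mathbb R^{n\times n}$, the following are equivalent.*

(a) *$M\in\mathbf{RSU}$.*

(b) *$M\in(\mathbf{Q_0^+})^{\mathbf{sf}}$.*

(c) *$M$ satisfies the equivalent conditions of Theorem 4.1, and no principal pivotal transform of $M$ has a negative diagonal entry.*

**Proof.** A row sufficient matrix is in $\mathbf{Q_0}$ by Proposition 3.1 and Corollary 3.5. Its diagonal is nonnegative, since $m_{ii}<0$ would make $e_i$ a reversed vector that is strict at $i$. Because $\mathbf{RSU}$ is sign-change invariant and full, (a) implies (b). That (b) implies (c) is immediate from the definitions.

Assume (c), and suppose that some vector of $R(S)$ is strict at $i$. By Theorem 4.1, $M$ is row nested, so the vectors of $R(S)$ that are not strict at $i$ form a face. This face is proper, and hence it omits a generator $r$ of some extreme ray. Thus $r$ is strict at $i$. Lemma 3.2 and (2) now give a set $\alpha$ with $(\wp_\alpha(M))_{ii}<0$, contrary to (c). Therefore $M\in\mathbf{RSU}$. $\square$

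**Corollary 4.5.** $\mathbf{SU}=(\mathbf{Q_0^+})^{\mathbf{sfr}}$.

**Proof.** Apply Theorem 4.4 to $M$ and $M^{\mathrm T}$. $\square$

The last two characterizations in (1) follow from Theorem 4.4. Indeed, a matrix in $(\mathbf{E_0}\cap\mathbf{Q_0})^{\mathbf s}$ belongs to $\mathbf{P_0}\cap\mathbf{Q_0^s}$ and so satisfies (c), while $(\mathbf{Q_0^+})^{\mathbf{csf}}\subseteq(\mathbf{Q_0^+})^{\mathbf{sf}}$ by definition. The reverse inclusions follow from the structural properties of $\mathbf{RSU}$.

**Remark 4.6.** None of $+$, $\mathbf s$, $\mathbf f$ can be deleted from Theorem 4.4(b), even if completeness is restored.

- The matrix $-I$ belongs to $\mathbf{Q_0^{csf}}$ but not to $\mathbf{RSU}$.

- The matrix $\left[\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right]$ belongs to $(\mathbf{Q_0^+})^{\mathbf{cf}}$. It is not row sufficient, since $(1,1)$ is reversed and strict at $1$.

- Let $n\ge2$ and $M=\tau I-J$, where $J$ is the all-ones matrix and $n-1<\tau<n$. The principal minors of order $k$ equal $\tau^{k-1}(\tau-k)$. So all proper principal submatrices are row sufficient, while $M$ is not even in $\mathbf{P_0}$. Let $y\ne0$ be reversed, and put $\sigma=\sum_jy_j$. The inequalities $y_j(\sigma-\tau y_j)\ge0$ give $\sigma\neq0$ and $0\le y_j/\sigma\le1/\tau$. These ratios sum to $1$ and $(n-1)/\tau<1$, so none of them vanishes. Thus every $Y_i(S)$ is $\{0\}$, and Theorem 4.1 shows that $M\in(\mathbf{Q_0^+})^{\mathbf{cs}}$.

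**Remark 4.7.** Stone's conjecture, proved in [12], has no counterpart with a nonnegative diagonal in place of semimonotonicity. The matrix $\left[\begin{smallmatrix}0&-1\\-1&0\end{smallmatrix}\right]$ is in $(\mathbf{Q_0^+})^{\mathbf f}$ and has determinant $-1$. Sign changes are therefore needed in Theorem 4.4 even to conclude that $M\in\mathbf{P_0}$.

### 4.3. Third characterization: $\mathbf{RSU}$ through $\mathbf{Q_0^s}$ alone

The condition on diagonal entries can be dispensed with if we enlarge the matrix. Define

$$M^{\triangle}=\begin{bmatrix}M&M&I\\M&M&I\\-I&-I&0\end{bmatrix}\in\mathbb R^{3n\times3n}.$$

**Theorem 4.8.** *$M\in\mathbf{RSU}$ if and only if $M^\triangle\in\mathbf{Q_0^s}$.*

**Proof.** With $y=u+v$, we have

$$-(M^\triangle)^{\mathrm T}(u,v,h)=(\hat y+h,\ \hat y+h,\ -y).$$

For each $j\in N$, the three products

$$u_j(\hat y_j+h_j),\qquad v_j(\hat y_j+h_j),\qquad-h_jy_j$$

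add up to $y_j\hat y_j$. If $(u,v,h)$ is reversed for $M^\triangle$, these products are nonnegative, and so $y$ is reversed for $M$. When $M\in\mathbf{RSU}$, each sum is zero, and hence each product is zero. Thus $M^\triangle\in\mathbf{RSU}\subseteq\mathbf{Q_0^s}$.

Conversely, suppose that $y\in R(S)$ is strict at $i$. The map $-(M^\triangle)^{\mathrm T}$ sends

$$(0,y,0)\mapsto(\hat y,\hat y,-y),\qquad(y,0,-\hat y)\mapsto(0,0,-y).$$

Both vectors belong to the cone of $M^\triangle$ associated with the signature matrix $\operatorname{diag}(S,S,-S)$. In coordinate $i$, the first vector vanishes and its image does not, whereas the image of the second vanishes and the vector does not. So $M^\triangle\notin\mathbf{RN}$, and Theorem 4.1 gives $M^\triangle\notin\mathbf{Q_0^s}$. $\square$

**Corollary 4.9.** *Deciding whether a rational square matrix belongs to $\mathbf{Q_0^s}$ is co-NP-complete.*

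**Proof.** By Theorem 4.1, nonmembership is certified by a pair $(S,i)$ for which both systems

$$u\in R(S),\ u_i=0,\ s_i\hat u_i\ge1\qquad\text{and}\qquad v\in R(S),\ \hat v_i=0,\ s_iv_i\ge1$$

are consistent. This can be verified in polynomial time by linear programming.

Tseng [15] proved that deciding column sufficiency of a rational matrix is co-NP-complete. By transposition, the same holds for row sufficiency, and Theorem 4.8 reduces that problem to the present one. $\square$

## 5. Conclusions

The theorem $\mathbf{RSU}=(\mathbf{E_0}\cap\mathbf{Q_0})^{\mathbf s}$ of [1] is the $\mathbf{P_0}$ case of the identity

$$\mathbf{Q_0^s}=\mathbf{RN},$$

which holds for real matrices of every order. Within this class, a failure of row sufficiency always appears as a negative diagonal entry of a principal pivotal transform. Consequently,

$$\mathbf{RSU}=(\mathbf{Q_0^+})^{\mathbf{sf}}=\{M: M^\triangle\in\mathbf{Q_0^s}\},\qquad\mathbf{SU}=(\mathbf{Q_0^+})^{\mathbf{sfr}} .$$

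Our existence proof rests on a counting formula and does not supply a pivoting method. It would be of interest to find such a method for all row nested matrices.
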